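\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\PR}{\mathop{\mathbf{Pr}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}_{#1}}

\title{Shared Entanglement and the Cost of\\ Exact Communication with Single Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavinsky showed that quantum and classical one-way communication are
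asymptotically equivalent when Bob receives no input and constant error is
allowed. We determine, up to an additive constant, the cost of \emph{every}
finite single-input problem when \emph{no error} is allowed and the players
share entanglement.

Let $\lambda$ be the fractional cover number of the problem. We construct a
protocol that never errs, uses finitely many EPR pairs, and sends one of at most
$2^{20}\lambda$ classical messages, whatever the sizes of the input and output
sets. At least $\lambda$ messages are always needed. Hence the exact cost with
entanglement equals the bounded-error public-coin cost up to $O(1)$ bits. The
same protocol simulates any finite classical channel exactly, in one shot, with
at most $20$ bits more than are needed with arbitrary non-signalling
correlations.

We also show that some overhead is unavoidable. For every rational $\lambda>1$
there is a problem with fractional cover number $\lambda$ that requires at least
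$2\lambda+2\sqrt{\lambda(\lambda-1)}>4\lambda-2$ messages, for any shared state
of finite or infinite dimension.
\end{abstract}

\section{Introduction}

This paper asks how far the equivalence of quantum and classical single-input
communication extends, and describes what replaces it when the players are
entangled and may not err.

A \emph{single-input problem} is a relation $P\subseteq X\times Z$ between finite
sets, such that every $Z_x=\{z:(x,z)\in P\}$ is nonempty. Alice receives $x$ and
sends one message. Bob has no input and must output an element of $Z_x$. In the
sampling version we are given a \emph{channel} $W=(W_x)_{x\in X}$, that is, a
family of distributions on $Z$, and Bob's output must have distribution $W_x$.
The players are computationally unlimited. We count the number of possible
messages, so all costs refer to messages of fixed length.

The natural lower bounds on this number are
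\[
\lambda(W)=\sum_{z}\max_x W_x(z),\qquad
\lambda(P)=\min\Big\{\sum_z\zeta(z)\ :\ \zeta\ge0,\ \sum_{z\in Z_x}\zeta(z)\ge1
\text{ for all }x\Big\}.
\]
The logarithm of $\lambda(W)$ is the \emph{max-information} of $W$, and
$\lambda(P)$ is the \emph{fractional cover number} of $P$.

With constant error, $O(\lambda(P))$ messages suffice. The players draw that many
public samples from $\zeta/\lambda(P)$, and Alice points to a correct one. The
protocol fails when all the samples are wrong, and without entanglement this
cannot be repaired cheaply. Consider the problem $\Hit_{N,s}$, where Alice
receives a set $S\subseteq\{1,\dots,N\}$ with $|S|\ge s$ and Bob must output an
element of $S$. Its fractional cover number is $N/s$. Yet an errorless classical
protocol needs $N-s+1$ messages, since otherwise $S$ may miss everything that Bob
is prepared to say.

\subsection{Previous work}

Gavinsky~\cite{G08} introduced the single-input mode in order to prove limits on
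quantum learning. He showed that its bounded-error quantum and classical costs
agree up to a constant factor. Frenkel and Weiner~\cite{FW15} proved an exact
statement for unentangled players: when Bob has no input, a $K$-dimensional
quantum message can be replaced by one of $K$ classical messages and shared
randomness.

Exact simulation of channels was studied by Cubitt, Leung, Matthews and
Winter~\cite{CLMW11}. They showed that with arbitrary non-signalling correlations
the optimal number of messages is $\lceil\lambda(W)\rceil$. Shared randomness
attains the same rate over many uses of the channel, but can be unboundedly worse
for one use. They also separated entanglement from both resources; for example,
they gave a channel that needs two messages with non-signalling correlations and
three with entanglement. Other small examples appear in~\cite{FW22,ST26}.

Recently Tavakoli~\cite{T26} showed that the advantage of entanglement is
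unbounded, refuting a conjecture of~\cite{FW22}. His protocol solves
$\Hit_{N,N-M}$ for $N=3(M^2+1)$ with three messages and no error. This is the
closest result to ours. It concerns one family of problems, in which almost all
answers are correct and $\lambda$ tends to $1$.

The standard upper bounds for general problems lose an unbounded factor. Greedy
covering solves $P$ without error using $\lambda(P)(1+\ln|X|)$
messages~\cite{L75}. Rejection sampling simulates $W$ with error $\eps$ using
$O(\lambda(W)\log(1/\eps))$ messages; see Oufkir, Fawzi and Berta~\cite{OFB24}.
We are not aware of an earlier bound on the exact entanglement-assisted cost by
any function of $\lambda$ alone.

\subsection{Our results}

We show that entanglement always achieves the lower bound $\lambda$ up to a
universal factor.

\begin{theorem}\label{t_+}
Every channel $W$ with finite input and output sets can be simulated exactly with
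finitely many EPR pairs and at most $2^{20}\lambda(W)$ classical messages. Every
single-input problem $P$ can be solved without error with finitely many EPR pairs
and at most $2^{20}\lambda(P)$ classical messages. In both cases Alice can also
learn Bob's output.
\end{theorem}

Thus, in one-shot exact simulation, no non-signalling resource saves more than
$20$ bits over entanglement. For relations, the theorem says that entanglement
removes the error from any protocol at constant additive cost. Let $K^*(P)$ be
the least number of messages in an errorless protocol with finite-dimensional
entanglement. Let $\mathcal R^1_{1/3}(P)$ be the classical public-coin cost, in
bits, with error $1/3$.

\begin{corollary}\label{c_main}
For every single-input problem $P$,
\[
\log K^*(P)=\log\lambda(P)+O(1)=\mathcal R^1_{1/3}(P)\pm O(1).
\]
If $P$ can be solved with probability at least $\delta>0$ on every input using $m$
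bits with entanglement, or $m$ qubits without it, then
$\log K^*(P)\le m+\log(1/\delta)+20$.
\end{corollary}

Our second result shows that the factor in Theorem~\ref{t_+} cannot be smaller
than $4$, even for large $\lambda$ (cf.\ Theorem~\ref{t_low}).

\begin{theorem}\label{t_-}
Let $\lambda>1$ be rational, and let $N/s=\lambda$ with $N$ sufficiently large in
terms of $\lambda$. Then every errorless protocol for $\Hit_{N,s}$ uses at least
\[
2\lambda+2\sqrt{\lambda(\lambda-1)}\ >\ 4\lambda-2
\]
classical messages. This holds for any shared state, and in the
commuting-operator model. Protocols with fewer messages have worst-case error at
least some $\eps_0(N,s)>0$, regardless of the amount of entanglement.
\end{theorem}

So, as $\lambda$ grows, the worst-case gap between entanglement and
non-signalling correlations lies between $2-o(1)$ and $20$ bits. We do not
determine its value, and we have not optimized the constant $2^{20}$.

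Section~\ref{s_opt} contains two further consequences. The dependence on the error
in a simulation from~\cite{T26} is optimal for large message sets, a point left
open there. And Theorem~\ref{t_+} gives exact protocols for problems with
two-sided input.

\section{Definitions and tools}

We write $[a]=\{1,\dots,a\}$, and $\log$ is to base $2$. Inequalities between
Hermitian operators refer to the positive semidefinite order, and ``positive''
means positive semidefinite.

Note that $\lambda(P)$ is the minimum of $\lambda(W)$ over the channels with
$W_x(Z_x)=1$ for all $x$. Indeed, given a feasible $\zeta$, let $W_x$ be its
normalized restriction to $Z_x$; then $W_x\le\zeta$. Conversely, given $W$, take
$\zeta=\max_xW_x$. So it is enough to prove Theorem~\ref{t_+} for channels.

\subsection{Protocols with shared entanglement}

\begin{definition}\label{d_prot}
A \emph{commuting-operator protocol with $K$ messages} consists of a unit vector
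$\psi$ in a Hilbert space, a POVM $(A^x_i)_{i\in[K]}$ for every $x\in X$, and a
POVM $(E^i_z)_{z\in Z}$ for every $i\in[K]$. Every $A^x_i$ must commute with every
$E^j_z$. On input $x$, the output is $z$ with probability
$\sum_i\ip{\psi}{A^x_iE^i_z\psi}$.
\end{definition}

That is, Alice measures and sends her outcome $i$, and Bob performs his $i$'th
measurement. By purification, the definition covers all tensor-product protocols
with mixed states and shared randomness. Our lower bounds hold in this generality.
Our upper bound uses only a maximally entangled state of finite dimension.

The following is well known (see~\cite{CLMW11}).

\begin{fact}\label{f_easy}
Consider a commuting-operator protocol with $K$ messages, or a protocol with a
$K$-dimensional quantum message, shared randomness and no entanglement. If it
simulates $W$ exactly then $\lambda(W)\le K$. If it solves $P$ with probability at
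least $\delta$ on every input then $\lambda(P)\le K/\delta$.
\end{fact}

\begin{proof}
In the first model let $\zeta(z)=\sum_i\ip{\psi}{E^i_z\psi}$. In the second let
$\zeta(z)$ be the expected trace of Bob's POVM element for $z$. In both cases
$\sum_z\zeta(z)=K$, and on every input the probability of output $z$ is at most
$\zeta(z)$.
\end{proof}

Corollary~\ref{c_main} follows from Theorem~\ref{t_+}, Fact~\ref{f_easy} and the
sampling protocol from the Introduction, which has error at most $e^{-2}$ with
$\lceil2\lambda(P)\rceil$ samples.

\subsection{Shifted Fourier bases}\label{ss_fourier}

Let $r,D$ be positive integers and $n=rD$. For real $t$ put
\[
v_t=\frac1{\sqrt D}\sum_{j=0}^{D-1}e^{2\pi\mathrm{i}jt/n}|j\rangle\in\CC^D,
\qquad V_t=v_tv_t^\dagger .
\]
For every $c\in\ZZ_r$, the vectors $v_b$ with $b\in\ZZ_n$ and $b\equiv c\pmod r$
form an orthonormal basis. Hence
\begin{equation}\label{e_frame}
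\sum_{b\in\ZZ_n}V_b=rI .
\end{equation}
For Hermitian $H$, the function $T_H(t)=\tr(HV_t)$ is a real trigonometric
polynomial with period $n$, degree less than $D$ and mean value $\tr H/D$. So the
$n$ projections $V_b$ span a space of dimension less than $2D$, and satisfy many
linear relations. Such redundancy is commonly used against erasures in signal
processing~\cite{GKK01}.

For a function of period $n$ write $\|f\|_1=\int_0^n|f|$. We need Bernstein's
inequality in $L^1$.

\begin{fact}[{\cite[Chapter X]{Z59}}]\label{f_bern}
If $T$ is a trigonometric polynomial with period $n$ and degree at most $D$, then
$\|T'\|_1\le\frac{2\pi D}n\|T\|_1$.
\end{fact}

\section{The exact protocol}

Fix a channel $W$, and put $\zeta(z)=\max_xW_x(z)$ and $\lambda=\lambda(W)\ge1$.
We will work with protocols in which Alice's measurement may be incomplete.

\begin{definition}
A \emph{decoder} on $\CC^d$ is a projective measurement $(E_z)_{z\in Z}$; zero
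projections are allowed. Given decoders $E^1,\dots,E^K$, a tuple of Hermitian
operators $(A_i)_{i\in[K]}$ is \emph{faithful for $x$} if each $A_i$ commutes with
the projections of $E^i$, and
\[
\sum_i\tr(A_iE^i_z)=W_x(z)\sum_i\tr A_i\qquad\text{for all }z\in Z .
\]
Its \emph{total} is $\sum_iA_i$. A \emph{scheme with $K$ messages and defect
$\eps$} consists of $K$ decoders on $\CC^d$, where $d$ is a power of $2$, and, for
every $x$, a faithful tuple of positive operators whose total $G$ satisfies
$(1-\eps)I\le G\le I$.
\end{definition}

Faithfulness is preserved by real linear combinations and by concatenation of
tuples. It is also preserved if all the $A_i$ are tensored with one Hermitian
operator on a register that the decoders ignore. That operator may depend on $x$.
The decoders never depend on $x$.

A scheme with defect $0$ gives the protocol that we want. The players share
$\log d$ EPR pairs. Alice measures the POVM $\big((A_iE^i_z)^{\mathsf T}\big)_{i,z}$
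and sends $i$. Her outcome $(i,z)$ leaves Bob with the unnormalized state
$A_iE^i_z/d$, on which the decoder $E^i$ returns $z$ with certainty. The
probability of $z$ is $\sum_i\tr(A_iE^i_z)/d=W_x(z)$. So Theorem~\ref{t_+} follows
from the next statement.

\begin{theorem}\label{t_main}
There is a scheme with at most $2^{20}\lambda$ messages and defect $0$.
\end{theorem}

We first obtain a constant defect, then an arbitrarily small one, and finally no
defect. The key step is the second. Repeating a scheme $n$ times makes its defect
exponentially small, but Alice then has to tell Bob which copy to use. Instead, we
let Bob find the index of the copy by measuring an extra register in one of $256$
shifted Fourier bases, and Alice names only the basis. A copy that fails acts as
an erased projection $V_b$, and the linear relations let the other copies make up
for it. This may require negative weights. However, the defect is bounded in
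\emph{operator norm}, so the eigenvalues of Alice's operators are \emph{averages}
of the weights over sparse random erasures. We show that these averages are
nonnegative.

\subsection{Constant defect}

Here we use random unitaries, as in remote state preparation~\cite{BHLSW05}, with
a net of constant mesh, as in~\cite{A09}.

\begin{lemma}\label{l_const}
There is a scheme with at most $3612\lambda$ messages and defect $1/128$.
\end{lemma}

\begin{proof}
Let $K_0=\lceil300\lambda\rceil\le301\lambda$ and $\Lambda=K_0/288>\lambda$. If $d$
is a large power of $2$, there are positive integers $d_z\ge d\zeta(z)/\Lambda$
with sum $d$. Take a decoder $(E_z)$ with ranks $d_z$, and put
\[
B^x=\sum_z\frac{d\,W_x(z)}{\Lambda d_z}\,E_z .
\]
Then $0\le B^x\le I$ and $\tr(B^xE_z)=dW_x(z)/\Lambda$. Let $U_1,\dots,U_{K_0}$ be
independent Haar unitaries. The tuple $(U_iB^xU_i^\dagger)_i$ is faithful for the
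decoders $(U_iE_zU_i^\dagger)_z$. Denote its total by $G^x$.

Fix $x$ and a unit vector $v$. Let $\beta_1,\dots,\beta_d\in[0,1]$ be the
eigenvalues of $B^x$, and let $\xi_1,\dots,\xi_d$ be independent exponential
variables of mean $1$. Then $\ip{v}{U_iB^xU_i^\dagger v}$ is distributed as
$\sum_j\beta_j\xi_j/\sum_j\xi_j$. The denominator has mean $d$ and is independent
of the ratio. By Jensen's inequality, for $|t|\le1/2$,
\[
\Ex e^{td\ip{v}{U_iB^xU_i^\dagger v}}\le\Ex e^{t\sum_j\beta_j\xi_j}
=\prod_j\frac1{1-t\beta_j}\le e^{(t+t^2)d/\Lambda}.
\]
Hence $\Ex e^{td(\ip{v}{G^xv}-288)}\le e^{288t^2d}$. Taking $t=\pm1/8$ gives
\[
\PR\big[\,|\ip{v}{G^xv}-288|>72\,\big]\le2e^{-4.5d}.
\]

The unit sphere of $\CC^d$ has a $1/4$-net of size at most $9^{2d}\le e^{4.4d}$.
The norm of a Hermitian $H$ is at most twice the maximum of $|\ip{v}{Hv}|$ over
such a net~\cite[Lemmas 5.2 and 5.4]{V12}. So for large $d$, some choice of the
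unitaries gives $144I\le G^x\le432I$ for all $x\in X$. Dividing by $432$, we get a
scheme with defect $2/3$.

Let $(A_i)$ be its tuple for $x$, and let $F=I-\sum_iA_i$. Take $12$ registers. To
the message $(j,i)\in[12]\times[K_0]$ assign the $i$'th decoder on the $j$'th
register, and the operator $F^{\otimes(j-1)}\otimes A_i\otimes I^{\otimes(12-j)}$.
The new tuple is positive and faithful, and its total is $I-F^{\otimes12}$.
Finally, $(2/3)^{12}<1/128$ and $12K_0\le3612\lambda$.
\end{proof}

\subsection{Weights that tolerate erasures}

In this subsection and the next, we use the vectors of Section~\ref{ss_fourier}
with $r=256$, so $n=256D$. Call $\Omega\subseteq\ZZ_n$ \emph{light} if
$|\Omega|\le n/2$. Call a random set $\Omega$ \emph{sparse} if it contains the
points of $\ZZ_n$ independently, each with its own probability of at most $1/128$.
For a sparse set,
\begin{equation}\label{e_heavy}
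\PR[\Omega\text{ is not light}]\le2^n\,128^{-n/2}=32^{-n/2}.
\end{equation}

\begin{lemma}\label{l_erase}
For every $D$ there are real numbers $a_b(\Omega)$, defined for
$\Omega\subseteq\ZZ_n$ and $b\notin\Omega$, with the following properties.
\begin{enumerate}
\item[(i)] The sum $\sum_{b\notin\Omega}a_b(\Omega)V_b$ equals $I$ if $\Omega$ is
light, and $0$ otherwise.
\item[(ii)] For every $b$ and every sparse random
$\Omega\subseteq\ZZ_n\setminus\{b\}$, we have $\Ex a_b(\Omega)\ge0$.
\end{enumerate}
\end{lemma}

We prove a weighted sampling inequality and then dualize it. This way of getting
quadrature weights is known in approximation theory~\cite{MNW01}.

\begin{proof}
If $\Omega$ is not light, put $a_b(\Omega)=0$. Now fix a light $\Omega$. For
$w\in\Omega$, let $m(w)$ be the least $m\ge1$ such that at least $m$ of the points
$w+1,\dots,w+2m$ lie outside $\Omega$. Since $\Omega$ is light, $m(w)\le n/2$. For
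$b\notin\Omega$ define
\[
\omega_b=\sum_{w\in\Omega\,:\ b\in\{w+1,\dots,w+2m(w)\}}8^{m(w)} .
\]
We claim that every $T=T_H$ satisfies
\begin{equation}\label{e_mz}
\sum_{w\in\Omega}|T(w)|\le\sum_{b\notin\Omega}\frac{1+3\omega_b}2\,|T(b)| .
\end{equation}

Let $w\in\Omega$ and $m=m(w)$. Choose $1\le u_1<\dots<u_m\le2m$ with
$w+u_j\notin\Omega$. Lagrange interpolation with remainder gives a real
$\xi\in[w,w+2m]$ such that
\[
T(w)=\sum_{j=1}^m\ell_j\,T(w+u_j)+(-1)^m\frac{u_1\cdots u_m}{m!}\,T^{(m)}(\xi),
\qquad \ell_j=\prod_{k\ne j}\frac{u_k}{u_k-u_j}.
\]
The $u_k$ are distinct elements of $[2m]$, so
\[
\frac{u_1\cdots u_m}{m!}\le\binom{2m}m\le4^m,\qquad
|\ell_j|\le\frac{(2m)!/(m+1)!}{(j-1)!\,(m-j)!}
=\binom{2m}{m-1}\binom{m-1}{j-1}\le8^m .
\]
Summing over $w\in\Omega$, we get
\begin{equation}\label{e_interp}
\sum_{w\in\Omega}|T(w)|\le\sum_{b\notin\Omega}\omega_b|T(b)|
+\sum_{m\ge1}4^m\sum_{w\in\ZZ_n}\max_{[w,w+2m]}|T^{(m)}| .
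\end{equation}

To bound the last term, note that any smooth $f$ satisfies
\[
\max_{[b,b+1]}|f|\le\int_b^{b+1}\big(|f|+|f'|\big),\qquad
\int_b^{b+1}|f|\le|f(b)|+\int_b^{b+1}|f'| .
\]
Since $2\pi/256<1/40$, Fact~\ref{f_bern} gives $\|T^{(m)}\|_1\le40^{-m}\|T\|_1$.
Put $\Sigma=\sum_{b\in\ZZ_n}|T(b)|$. The second inequality above gives
$\|T\|_1\le\frac{40}{39}\Sigma$. The first one then gives
\[
\sum_{w\in\ZZ_n}\max_{[w,w+2m]}|T^{(m)}|
\le2m\big(\|T^{(m)}\|_1+\|T^{(m+1)}\|_1\big)\le\frac{41}{39}\cdot\frac{2m}{40^m}\,\Sigma .
\]
So the last term of~\eqref{e_interp} is at most
$\frac{41}{39}\sum_m2m10^{-m}\,\Sigma=\frac{41}{39}\cdot\frac{20}{81}\,\Sigma\le\Sigma/3$.
Moving the part of $\Sigma/3$ that comes from $\Omega$ to the left-hand side
proves~\eqref{e_mz}.

Consider the compact convex set of Hermitian operators
\[
\Big\{\sum_{b\notin\Omega}\theta_bV_b\ :\ |\theta_b|\le\tfrac{1+3\omega_b}2\Big\}.
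\]
The maximum of $\tr(H\,\cdot\,)$ over this set is the right-hand side
of~\eqref{e_mz}. Hence no hyperplane separates $\sum_{w\in\Omega}V_w$ from the
set, and so it belongs to the set. Take the corresponding $\theta_b$ and put
\[
a_b(\Omega)=\frac{1+\theta_b}{256}\ \ge\ \frac{1-3\omega_b}{512}.
\]
Property (i) follows from~\eqref{e_frame}.

For (ii), suppose that $\Omega$ is light, $w\in\Omega$ and $m(w)=m$. Then at least
$m$ of the $2m-1$ distinct points $w,\dots,w+2m-2$ lie in $\Omega$. This is clear
for $m=1$, and follows from the minimality of $m(w)$ otherwise. For given $w$ and
$m$, this event has probability at most
$\binom{2m-1}m128^{-m}\le4^{m-1}128^{-m}$. For each $m$, at most $2m$ values of $w$
can contribute to $\omega_b$. Therefore
\[
\Ex\big[\omega_b\,\one{\Omega\text{ light}}\big]
\le\sum_{m\ge1}2m\cdot8^m\cdot4^{m-1}128^{-m}=\frac12\sum_{m\ge1}\frac m{4^m}=\frac29 .
\]
Together with~\eqref{e_heavy}, this gives
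$512\,\Ex a_b(\Omega)\ge1-32^{-n/2}-\frac23>0$.
\end{proof}

\subsection{Arbitrarily small defect}

\begin{lemma}\label{l_amp}
If there is a scheme with $K$ messages and defect $1/128$, then for every $\eps>0$
there is a scheme with $256K$ messages and defect $\eps$.
\end{lemma}

\begin{proof}
Let the given scheme act on $\CC^d$ with decoders $E^i$. Choose $D$, a power of
$2$, such that $32^{-n/2}\le\eps$. The new scheme acts on
$\CC^D\otimes(\CC^d)^{\otimes n}$. The last $n$ registers are indexed by $\ZZ_n$,
and a superscript $(b)$ means that an operator acts on register $b$. The decoder
for the message $(c,i)\in\ZZ_{256}\times[K]$ is
\[
\widetilde E^{c,i}_z=\sum_{b\equiv c}V_b\otimes(E^i_z)^{(b)} ,
\]
where the congruence is modulo $256$. In words, Bob measures the first register in
the $c$'th basis, gets $b$, and applies $E^i$ to register $b$.

Fix $x$. Let $(A_i)$ be the given tuple, let $G$ be its total, and let $F=I-G$.
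Define
\[
C_b=\sum_{\Omega\not\ni b}a_b(\Omega)\prod_{w\in\Omega}F^{(w)}
\prod_{w\notin\Omega\cup\{b\}}G^{(w)},\qquad
\widetilde A_{c,i}=\sum_{b\equiv c}V_b\otimes A_i^{(b)}C_b .
\]

Diagonalize $F$ in every register. A product basis vector assigns an eigenvalue
$f_w\in[0,1/128]$ to every $w$. The eigenvalue of $C_b$ on this vector is
$\Ex a_b(\Omega)$, where $\Omega$ contains each $w\ne b$ independently with
probability $f_w$. So $C_b\ge0$ by Lemma~\ref{l_erase}(ii). As $C_b$ does not act
on register $b$, the operator $\widetilde A_{c,i}$ is positive and commutes with
its decoder. For the same reason,
\[
\sum_{c,i}\tr\big(\widetilde A_{c,i}\widetilde E^{c,i}_z\big)
=\Big(\frac1d\sum_b\tr C_b\Big)\sum_i\tr(A_iE^i_z).
\]
This is proportional to $W_x(z)$, so the new tuple is faithful.

By Lemma~\ref{l_erase}(i), its total is
\[
\sum_bV_b\otimes G^{(b)}C_b
=\sum_\Omega\Big(\sum_{b\notin\Omega}a_b(\Omega)V_b\Big)\otimes
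\prod_{w\in\Omega}F^{(w)}\prod_{w\notin\Omega}G^{(w)}
=I\otimes\sum_{\Omega\text{ light}}\prod_{w\in\Omega}F^{(w)}\prod_{w\notin\Omega}G^{(w)} .
\]
Every eigenvalue of this operator is the probability that some sparse random set
is light. By~\eqref{e_heavy}, it lies in $[1-\eps,1]$.
\end{proof}

\subsection{No defect}

A limit of these schemes would need infinitely many EPR pairs. We avoid the limit
by cancelling the remaining defect against an exact solution whose operators need
not be positive. The general idea of compensating in advance for a small failure
probability is also used, for a different task, in the supplement of~\cite{T26}.

\begin{lemma}\label{l_signed}
Let $r=\lceil2\lambda\rceil+1$. There are $r$ decoders on some $\CC^D$, with $D$ a
power of $2$, and a number $L>0$, such that every $x$ has faithful tuples $(H_c)$
and $(Y_c)$ satisfying
\[
\sum_cH_c=I,\qquad \sum_cY_c\le LI,\qquad Y_c\ge0,\qquad Y_c+H_c\ge0 .
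\]
\end{lemma}

\begin{proof}
Take $D\ge2|Z|$ and $n=rD\ge2\lambda D+2|Z|$. Partition $\{0,\dots,n-1\}$ into
intervals $J_z$, $z\in Z$, with $|J_z|\ge2D\zeta(z)+1$. The decoder $c\in\ZZ_r$
measures in the basis $\{v_b:b\equiv c\pmod r\}$ and outputs the $z$ for which
$b\in J_z$.

Fix $x$. Let $S$ be the support of $W_x$ and $J=\bigcup_{z\in S}J_z$. We claim that
there are real numbers $(\alpha_b)_{b\in J}$ with
\begin{equation}\label{e_lin}
\sum_{b\in J}\alpha_bV_b=I,\qquad\sum_{b\in J_z}\alpha_b=D\,W_x(z)\quad(z\in S).
\end{equation}
A linear system is solvable if every linear dependence among its left-hand sides
also holds among its right-hand sides. So let a Hermitian $H$ and reals
$(\gamma_z)_{z\in S}$ satisfy $T_H(b)=\gamma_z$ for all $z\in S$ and $b\in J_z$. We
must show that $\tr H=D\sum_zW_x(z)\gamma_z$.

By Rolle's theorem, the number of zeros of $T_H'$ in one period is at least
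\[
\sum_{z\in S}(|J_z|-1)\ge2D\sum_{z\in S}\zeta(z)\ge2D .
\]
Its degree is less than $D$, so $T_H'=0$. Thus $T_H$ equals its mean $\tr H/D$,
and so does every $\gamma_z$. This proves the claim.

Put $\alpha_b=0$ for $b\notin J$, and $\beta_b=LW_x(z)/|J_z|$ for $b\in J_z$. Since
$X$ is finite and $\beta_b>0$ on $J$, one large $L$ gives $\beta_b\ge|\alpha_b|$
for all $x$ and $b$. Let
\[
H_c=\sum_{b\equiv c}\alpha_bV_b,\qquad Y_c=\sum_{b\equiv c}\beta_bV_b .
\]
These operators are diagonal in the $c$'th basis. In both tuples the total weight
of $J_z$ is proportional to $W_x(z)$, so both are faithful. The operators $Y_c$ and
$Y_c+H_c$ are positive, and $\sum_cY_c$ has trace $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
Take $r$ and $L$ from Lemma~\ref{l_signed}, and put $\eps=1/(L+1)$.
Lemmas~\ref{l_const} and~\ref{l_amp} give a scheme with defect $\eps$ and at most
$256\cdot3612\lambda$ messages. We use the tensor product of the two spaces, with
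both lists of decoders, each acting on its own factor. The number of messages is
at most $(256\cdot3612+4)\lambda<2^{20}\lambda$.

Fix $x$. Let $(A_i)$ be the tuple of the scheme, let $G$ be its total, and let
$Y=\sum_cY_c$. To the two kinds of messages we assign the operators
\[
A_i\otimes\Big(I-\frac YL\Big)\qquad\text{and}\qquad
\frac GL\otimes Y_c+(I-G)\otimes H_c .
\]
The resulting tuple is faithful, because $(A_i)$, $(Y_c)$ and $(H_c)$ are. The
operators of the first kind are positive. Those of the second kind equal
\[
\Big(\frac GL-(I-G)\Big)\otimes Y_c+(I-G)\otimes(Y_c+H_c),
\]
and are positive because $G/L\ge\eps I\ge I-G\ge0$. The total is
\[
G\otimes\Big(I-\frac YL\Big)+\frac GL\otimes Y+(I-G)\otimes I=I\otimes I .\qedhere
\]
\end{proof}

\section{Optimality of our protocol}\label{s_opt}

By Fact~\ref{f_easy}, Theorem~\ref{t_+} is tight up to its constant for every
problem. In this section we show that the constant must be at least $4$ and that
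entanglement is essential. We then turn to problems where Bob has an input.

\subsection{A factor of four is necessary}

\begin{theorem}\label{t_low}
Let $1\le s<N$ and $0<p<1$, and put $q=\PR[\mathrm{Bin}(N,p)\le s]$. If a
commuting-operator protocol with $K$ messages solves $\Hit_{N,s}$ without error,
then
\[
K\ge(1-\sqrt q)\cdot\frac{2\big(1+\sqrt{1-p}\big)}p .
\]
\end{theorem}

We will bound Alice's POVM elements by projections that grow with $S$, and then
watch how the resolvent of their sum changes when one element is added to $S$.
The idea comes from the leave-one-out argument of random matrix theory and from
the barrier method of~\cite{BSS12}. Here the updates have arbitrary rank and there
need not be a trace, so we replace the usual rank-one formula by an inequality.

\begin{lemma}\label{l_res}
Let $M_0,M_1$ be bounded positive operators with bounded inverses $R_0,R_1$. Let
$Q$ be an orthogonal projection with $M_1\ge M_0+Q$. Then for every vector $u$ and
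every $0<p<1$,
\[
|\ip{u}{R_1Qu}|\le\frac{\|u\|}{1+\sqrt{1-p}}
\sqrt{p\ip{u}{R_1u}+(1-p)\ip{u}{R_0u}} .
\]
\end{lemma}

\begin{proof}
We may assume that $\|u\|=1$ and that $y=R_1Qu$ is nonzero. Put $\theta=\|Qy\|$.
Then
\[
\ip{y}{M_1y}=\ip{Qy}{u}\le\theta,\qquad
0<\ip{y}{M_0y}\le\ip{y}{M_1y}-\theta^2\le\theta(1-\theta).
\]
In particular, $0<\theta<1$. By the Cauchy--Schwarz inequality,
$|\ip uy|^2\le\ip{u}{R_ju}\ip{y}{M_jy}$ for $j=0,1$. Therefore
\[
p\ip{u}{R_1u}+(1-p)\ip{u}{R_0u}
\ge|\ip uy|^2\Big(\frac p\theta+\frac{1-p}{\theta(1-\theta)}\Big)
=|\ip uy|^2\Big(\frac1\theta+\frac{1-p}{1-\theta}\Big).
\]
The last factor is at least $(1+\sqrt{1-p})^2$, again by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_low}]
We use the notation of Definition~\ref{d_prot}. Let $\mathcal B$ be the unital
$*$-algebra generated by the operators $(E^i_z)^{1/2}$, and put
$u_{iz}=(E^i_z)^{1/2}\psi$. If a bounded operator $Y$ commutes with $\mathcal B$,
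then for every $i$,
\begin{equation}\label{e_split}
\ip{\psi}{Y\psi}=\sum_z\ip{u_{iz}}{Yu_{iz}} .
\end{equation}

For $S\subseteq[N]$, let $\Pi_i^S$ project onto the orthogonal complement of
$\{Bu_{iz}:B\in\mathcal B,\ z\notin S\}$. The span of this set is invariant under
$\mathcal B$, so $\Pi^S_i$ commutes with $\mathcal B$. Also, $\Pi_i^S$ grows with
$S$, and $\Pi^S_iu_{iz}=0$ for $z\notin S$.

Let $|S|\ge s$ and $z\notin S$. The protocol never errs, so
$\ip{u_{iz}}{A_i^Su_{iz}}=0$, and hence $A^S_iu_{iz}=0$. As $A_i^S$ commutes with
$\mathcal B$, it vanishes on the kernel of $\Pi^S_i$. Thus $A^S_i\le\Pi^S_i$, and
\[
\Gamma_S:=\sum_i\Pi^S_i\ \ge\ I\qquad\text{whenever }|S|\ge s .
\]
Put $\delta=\sqrt q\in(0,1)$. For $|S|\ge s$ define
\[
M_S=\Gamma_S-(1-\delta)I\ \ge\ \delta I,\qquad R_S=M_S^{-1}.
\]
These operators commute with $\mathcal B$. Now let $S$ contain every element of
$[N]$ independently with probability $p$, and define
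\[
\Phi=\Ex\big[\ip{\psi}{R_S\psi}\,\one{|S|\ge s}\big]>0,\qquad
\Theta=\Ex\big[\ip{\psi}{R_S\Gamma_S\psi}\,\one{|S|>s}\big].
\]
We bound $\Theta$ from both sides.

We have $R_S\Gamma_S=I+(1-\delta)R_S$. The sets of size exactly $s$ contribute at
most $q/\delta=\delta$ to $\Phi$. Hence
\begin{equation}\label{e_below}
\Theta\ge1-\delta^2+(1-\delta)(\Phi-\delta)=(1-\delta)(1+\Phi)\ge2(1-\delta)\sqrt\Phi .
\end{equation}

For the upper bound, write $\Theta=\sum_i\Theta_i$, where
$\Theta_i=\Ex[\ip{\psi}{R_S\Pi^S_i\psi}\one{|S|>s}]$. Fix $i$ and abbreviate
$u_z=u_{iz}$. For each $z$ put $S_0=S\setminus\{z\}$ and $S_1=S\cup\{z\}$. These
sets are independent of the event $z\in S$. Expand $\Theta_i$ by~\eqref{e_split}.
The terms with $z\notin S$ vanish, so
\[
\Theta_i=p\sum_z\Ex\big[\ip{u_z}{R_{S_1}\Pi^{S_1}_iu_z}\,\one{|S_0|\ge s}\big].
\]
The operator $Q=\Pi_i^{S_1}-\Pi_i^{S_0}$ is a projection, and
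$\Pi_i^{S_1}u_z=Qu_z$. All the $\Pi_j^S$ grow with $S$, so $M_{S_1}\ge M_{S_0}+Q$.
Lemma~\ref{l_res} and the concavity of the square root give
\[
|\Theta_i|\le\frac p{1+\sqrt{1-p}}\sum_z\|u_z\|\sqrt{\phi_z},
\]
where
\[
\phi_z=\Ex\Big[\big(p\ip{u_z}{R_{S_1}u_z}+(1-p)\ip{u_z}{R_{S_0}u_z}\big)\one{|S_0|\ge s}\Big]
=\Ex\big[\ip{u_z}{R_Su_z}\,\one{|S_0|\ge s}\big].
\]
Since $|S_0|\ge s$ implies $|S|\ge s$, equation~\eqref{e_split} gives
$\sum_z\phi_z\le\Phi$. Also $\sum_z\|u_z\|^2=1$. Applying Cauchy--Schwarz and
summing over $i$, we get
\[
\Theta\le\frac{Kp}{1+\sqrt{1-p}}\sqrt\Phi .
\]
Comparing this with~\eqref{e_below} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_-}]
Let $h(p)=2(1+\sqrt{1-p})/p$, so that
$h(1/\lambda)=2\lambda+2\sqrt{\lambda(\lambda-1)}$. Let $K$ be the largest integer
strictly below $h(1/\lambda)$, and choose $p\in(1/\lambda,1)$ with $h(p)>K$. If
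$N\to\infty$ and $s=N/\lambda$, then $q\to0$. So for large $N$,
Theorem~\ref{t_low} rules out errorless protocols with at most $K$ messages.

Fix such $N$ and $s$. For fixed finite sets of questions and answers, the
commuting-operator correlations $\ip{\psi}{A^S_iE^j_z\psi}$ form a compact
set~\cite{F12}. The worst-case error is a continuous function on this set with no
zeros, so its minimum is positive.
\end{proof}

Solving $h(p)\le K$ gives another form of the bound. If $K\ge2$ messages solve
$\Hit_{N,s}$ without error, then $s/N\ge4(K-1)/K^2-o(1)$ as $N\to\infty$. In
particular, a protocol with three messages, like the one in~\cite{T26}, cannot
avoid arbitrary sets of more than $(1/9+o(1))N$ answers.

\subsection{Entanglement is necessary}

The following bounds are standard (cf.~\cite{FW15,OFB24}). We include the short
proof.

\begin{fact}\label{f_unent}
Without entanglement, and even with shared randomness, an errorless protocol for
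$\Hit_{N,s}$ needs a quantum message of dimension at least $N-s+1$. If
$\lambda=N/s\ge2$ and $\eps\in(0,1)$ are fixed and $N$ is large, then a classical
protocol with error $\eps$ needs at least $\frac\lambda2\ln\frac1\eps$ messages.
\end{fact}

\begin{proof}
Fix a value of the shared randomness for which the protocol is errorless on all
inputs. A POVM in dimension $K$ contains a set of at most $K$ elements with
positive definite sum. If $K\le N-s$, some input avoids the corresponding outputs,
and Bob errs on it with positive probability.

A deterministic protocol with $K$ messages has at most $K$ outputs. A uniformly
random set of size $s$ misses all of them with probability at least
$\binom{N-K}s/\binom Ns$. As $N$ grows, this tends to
$(1-1/\lambda)^K\ge e^{-2K/\lambda}$.
\end{proof}

So $\Hit_{2s,s}$ can be solved without error using $21$ bits and entanglement,
while without entanglement it needs more than $\log s$ qubits. The latter is within
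one bit of the logarithm of the number of answers.

Tavakoli~\cite{T26} shows that an entanglement-assisted protocol with $K$ messages
can be simulated with error $\eps$ using $O(K\log(1/\eps))$ messages, by a protocol
in which Bob's measurement does not depend on the message. He leaves open whether
this is tight. When Bob has no input, such a protocol is a classical one with
shared randomness. Theorem~\ref{t_+} and Fact~\ref{f_unent}, applied with
$\lambda=\lfloor2^{-20}K\rfloor$, settle the question for large $K$.

\begin{corollary}
For every $K\ge2^{21}$ and $\eps\in(0,1)$, there is a single-input problem that is
solvable without error with entanglement and $K$ messages, but needs at least
$2^{-22}K\ln(1/\eps)$ classical messages with shared randomness and error $\eps$.
\end{corollary}

\subsection{Connection to problems with two-sided input}

Gavinsky~\cite{G08} turns a problem with two-sided input into a single-input one by
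asking Bob for a list of answers, one for each of his possible inputs. The same
transformation extends Theorem~\ref{t_+}.

Let $p(z\mid x,y)$ be a family of distributions on finite sets, where $y$ is Bob's
input. Let $\mathrm{eff}^{\to}(p)$ be the minimum of $\lambda(W)$ over the channels
from $x$ to lists $(z_y)_y$ whose marginals are $p(\cdot\mid x,y)$.
By~\cite[Proposition~2.1]{S26}, this is the one-way efficiency bound
of~\cite{LLR12}, a linear-programming \emph{lower} bound on classical
communication. It is also an \emph{upper} bound for entangled players.

\begin{corollary}
Every such $p$ can be reproduced exactly with finitely many EPR pairs and at most
$2^{20}\,\mathrm{eff}^{\to}(p)$ classical messages.
\end{corollary}

\begin{proof}
Simulate the optimal $W$, and let Bob output the $y$'th entry of his list.
\end{proof}

For another example, let Alice hold a vertex of a finite graph $G$, and let Bob hold
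an edge that contains it. The least number of messages that lets entangled players
identify the vertex without error is the entangled chromatic number
$\chi^*(G)$~\cite{BBLPS15}. It is enough for Bob to obtain an independent set that
contains Alice's vertex. The fractional cover number of that single-input problem
is the fractional chromatic number $\chi_f(G)$. Hence
$\chi^*(G)\le2^{20}\chi_f(G)$ for every finite graph.

\section{Open problems}

We have shown that
$\limsup_{\lambda(P)\to\infty}K^*(P)/\lambda(P)$ lies between $4$ and $2^{20}$. What
is its value? A first case to settle is whether three messages can avoid every set
of $(1/9-o(1))N$ answers.

Our protocol uses finitely many EPR pairs, but their number depends on the
conditioning of the system~\eqref{e_lin}, which we have not tried to bound. Can
$\Hit_{N,s}$ always be solved without error with $O(N/s)$ messages and
$\mathrm{polylog}(N)$ EPR pairs?

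Finally, Corollary~\ref{c_main} applies to learning from a teacher who knows the
target concept and sends one message. Take $P$ to be the relation between the
concepts and the hypotheses that approximate them. With entanglement, confidence
$1$ then costs only $O(1)$ bits more than confidence $2/3$. As with the simulations
in~\cite{G08}, nothing here keeps the players efficient. Are there natural concept
classes for which this can be done in polynomial time?

\end{document}
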